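# How Far Can a Free-rider Move the Federated Model? Sharp Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A plain free-rider takes part in federated learning by sending back the global model it receives. Fraboni, Vidal and Lorenzi showed, under a coordinate-wise quadratic approximation of the losses, that this attacker ends up with the model of the fair clients, whatever weight it declares. We determine how much of this guarantee holds for general smooth convex losses. Let $q$ be the weight of the free-riders and $\tau$ the number of local gradient steps of FedAvg. Relative to the distance between the initial and the fair model, the worst-case distance between the attacked and the fair model is
$$\Theta\Big(\min\big\{1,\ q\tau+\sqrt q,\ q\tau\sqrt{\log(e/q)}\big\}\Big)$$
for all $q$ and $\tau$, with absolute constants. The guarantee therefore survives approximately if and only if $q\tau$ is small. An idle participant of weight $1/\tau$ can already displace the model by a constant fraction of the training distance, with two fair clients and four parameters. For FedProx with learning rate $\lambda$ and regularization $\mu$, the critical weight becomes $1/\tau+\sqrt{\lambda\mu}$. The lower bounds persist when the attack is disguised by noise of summable variance.

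## 1 Introduction

In federated learning, clients train a common model without exchanging their data. In FedAvg (McMahan et al., 2017), each client runs several gradient steps from the current global model, and the server averages the results. FedProx (Li et al., 2020) adds a penalty that keeps these steps close to the global model. Every participant receives the global model at every round, so a client with no data has a reason to join and only pretend to train.

Such free-riders were first studied by Lin et al. (2019). Fraboni et al. (2021) gave the first convergence theory. They treat each parameter separately, approximate each loss by a quadratic, and model local training as an Ornstein–Uhlenbeck process. In that model, the difference between the runs with and without free-riders tends to zero in expectation, for every declared weight below one. Free-riders delay training but do not change its outcome. Later work has mostly concerned detection (Recasens et al., 2024; Nakamura, 2026) and incentives (Karimireddy et al., 2022).

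Beyond quadratic losses, the question is which model training selects. Plain free-riding damps the server update and so preserves its fixed points. Without strong convexity, as in overparameterized problems, there may be many of them. Malinovsky et al. (2020) prove that FedAvg on smooth convex losses converges to some fixed point whenever one exists. Summing the per-round perturbations with their estimates bounds the relative effect of free-riders after $t$ rounds by $q\sqrt{\tau t}$, which says nothing about the limit. Baillon et al. (2014) study limits of damped iterations as the step tends to zero, the opposite regime to a small free-rider. Results on gradient descent do not apply directly, because a round of FedAvg need not be a gradient step on any function (Charles and Rush, 2022). We know of no earlier sharp bound on the distance between the two limits, even for $\tau=1$.

The contribution of this work is to determine that distance in the worst case, up to absolute constants. Local steps amplify the weight of a free-rider by a factor $\tau$. For very small weights there is a further factor $\sqrt{\log(1/q)}$, because perturbations from different time scales can add up. The case $\tau=1$ is a statement about ordinary gradient descent: shrinking its step size by a factor $1-q$ moves its limit by $\Theta(q\sqrt{\log(e/q)})$ in the worst case.

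We state the upper and lower bounds for plain free-riding in Section 2.4. Section 2.5 treats disguised free-riding and Section 2.6 treats FedProx. Section 3 gives an example that can be checked by hand. The proofs are in the Appendix.

## 2 Methods

We recall the aggregation schemes in Section 2.1 and define the quantity under study in Section 2.2.

### 2.1 Federated learning with convex losses

Each fair client $j\in J$ has $M_j$ samples and a convex loss $\mathcal L_j:\mathbb R^d\to\mathbb R$ that is $L$-smooth, meaning that its gradient is $L$-Lipschitz. On receiving a model $x$, it performs $\tau_j\le\tau$ full-gradient steps
$$u_0=x,\qquad u_{k+1}=u_k-\lambda\nabla\mathcal L_j(u_k)-\lambda\mu(u_k-x),\tag{1}$$
and returns $F_j(x)=u_{\tau_j}$. FedAvg is the case $\mu=0$, and FedProx the case $\mu>0$. A round with fair clients only is the map
$$F=\sum_{j\in J}p_jF_j,\qquad p_j=\frac{M_j}{\sum_{i\in J}M_i}.$$

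We call an instance *admissible* if $\lambda(L+\mu)\le1$, $\beta:=\lambda\mu\le1/2$, and $F$ has a fixed point. The last condition is necessary for fair training to converge. The dimension, the number of clients and their heterogeneity are unrestricted.

### 2.2 Formalizing the displacement caused by free-riders

The free-riders declare $M_K$ samples out of a total of $N$. Put $q=M_K/N\in(0,1)$ and $\alpha=1-q$. From a common initial model $\theta^0=\tilde\theta^0$, the fair run and the run with plain free-riders are
$$\theta^{t+1}=F(\theta^t),\qquad \tilde\theta^{t+1}=F_q(\tilde\theta^t),\qquad F_q=\alpha F+qI.$$

**Proposition 1.** On every admissible instance, the two runs converge to fixed points $\theta^\infty$ and $\tilde\theta^\infty$ of $F$. These coincide if all losses are quadratic, or if all losses are sums of functions of single coordinates.

The second statement contains the noiseless case of the theorem of Fraboni et al. To measure what happens in general, let $R=\|\theta^0-\theta^\infty\|$ and define the *worst-case displacement*
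$$D(q,\tau)=\sup\frac{\|\tilde\theta^\infty-\theta^\infty\|}{R}.$$
The supremum is over admissible FedAvg instances with $R>0$. We write $D_\beta(q,\tau)$ for the same supremum over FedProx instances with $\lambda\mu=\beta$.

### 2.3 Local updates of the fair clients

Define
$$A=I-F,\qquad \mathcal E(x,y)=\|x-y\|^2-\|Fx-Fy\|^2,\qquad \tau_*=\min\{\tau,\beta^{-1/2}\}.$$
For FedAvg, $\tau_*=\tau$. Our first lemma says that $A$ satisfies the inequality of a convex gradient, up to an error controlled by the contraction $\mathcal E$. It is close in spirit to the angle-boundedness of Brezis and Browder (1975). For FedAvg, (2) is a form of the known averagedness of $F$ (Malinovsky et al., 2020).

**Lemma 1.** Let $x^*$ be a fixed point of $F$. There is a function $\Phi$ such that, for all $x,y$,
$$\|Ax-Ay\|^2\le3\tau_*\,\mathcal E(x,y),\tag{2}$$
$$0\le2\Phi(x)\le\mathcal E(x,x^*),\tag{3}$$
$$\langle Ax,y-x\rangle\le\Phi(y)-\Phi(x)+\tau_*\sqrt{\mathcal E(x,x^*)\,\mathcal E(x,y)}.\tag{4}$$

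The second lemma is the source of our examples. Two heterogeneous clients can use their drift as a clock and apply a different convex function at each local step. The two drifts cancel at the server.

**Lemma 2.** Let $h_1,\dots,h_\tau$ be proper closed convex functions on $\mathbb R^d$ and let $\beta\in[0,1/2]$. Define $G(x)=u_\tau$ by
$$u_0=x,\qquad u_k=\beta x+(1-\beta)\operatorname{prox}_{h_k}(u_{k-1}).$$
Suppose that $G$ has a fixed point, and let $x_0\in\mathbb R^d$. Then there is an admissible instance in $\mathbb R^{d+1}$, with $\lambda\mu=\beta$ and $\tau$ local steps, whose runs are
$$\theta^t=(G^tx_0,0),\qquad\tilde\theta^t=\big((\alpha G+qI)^tx_0,0\big).$$
It has two fair clients of equal size with coercive losses.

We call the $\tau$ proximal maps *stages*. Fewer stages can be used by taking the first functions equal to zero.

### 2.4 Plain free-riding

#### 2.4.1 Upper bound on the displacement

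**Theorem 1 (Upper bound).** For all $q\in(0,1)$ and $\tau\ge1$,
$$D(q,\tau)\le\min\Big\{1,\ 6(q\tau+\sqrt q),\ 16\,q\tau\sqrt{\log(e/q)}\Big\}.$$

Although the free-rider perturbs infinitely many rounds, the bound involves neither the dimension nor a condition number. The second term comes from comparing the two runs round by round. For the third, we do so during the first $1/q$ rounds only, and afterwards compare them at equal amounts of training.

#### 2.4.2 Matching lower bound

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ such that, for all $q\in(0,1)$ and $\tau\ge1$,
$$D(q,\tau)\ge c\,\min\Big\{1,\ q\tau+\sqrt q,\ q\tau\sqrt{\log(e/q)}\Big\}.$$
Two fair clients with coercive losses suffice. A relative displacement of $c\min\{1,q\tau\}$ already occurs in dimension at most four.

Together, the two theorems give four regimes.

| Weight of the free-riders | Order of $D(q,\tau)$ |
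|---|---|
| $q\ge1/\tau$ | $1$ |
| $1/\tau^2\le q\le1/\tau$ | $q\tau$ |
| $1/(\tau^2\log(e\tau))\le q\le1/\tau^2$ | $\sqrt q$ |
| $q\le1/(\tau^2\log(e\tau))$ | $q\tau\sqrt{\log(e/q)}$ |

Two mechanisms are at work. In the first, each round nearly flips the sign of one parameter, which then oscillates for about $\tau$ rounds. The free-rider removes a fraction of order $q$ of the amplitude in each round, and a second parameter records the amplitude permanently.

In the second, the fair run spirals inward on $B$ different time scales. On each scale, the attacked run falls behind by about $q\tau R/\sqrt B$. These lags are in orthogonal directions and would normally fade. We modify the losses so that each lag is turned into the direction of the next one. The lags then add up to $q\tau R\sqrt B$. Convexity allows this for $B$ up to order $\min\{1/(q\tau^2),\log(e/q)\}$.

With heterogeneous clients, the fixed points of $F$ need not be equally good models.

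**Corollary 1.** For every $q\in(0,1)$ and $\tau\ge3$, the excess training loss
$$\sum_jp_j\big[\mathcal L_j(\tilde\theta^\infty)-\mathcal L_j(\theta^\infty)\big]$$
is unbounded above over admissible FedAvg instances with $L=\lambda=1$ and $R\le10$.

### 2.5 Disguised free-riding

A disguised free-rider adds noise to the model it returns. The run becomes
$$\hat\theta^0=\theta^0,\qquad\hat\theta^{t+1}=F_q(\hat\theta^t)+\xi_t,$$
where $\xi_t$ has mean zero given the past. Let $V=\sum_t\mathbb E\|\xi_t\|^2$. This is finite for the noise levels $\sigma t^{-\gamma}$ of Fraboni et al. when $\gamma>1/2$.

**Corollary 2.** If $V<\infty$, then
$$\limsup_t\big(\mathbb E\|\hat\theta^t-\theta^\infty\|^2\big)^{1/2}\le\|\tilde\theta^\infty-\theta^\infty\|+\sqrt V,$$
$$\liminf_t\|\mathbb E\hat\theta^t-\theta^\infty\|\ge\|\tilde\theta^\infty-\theta^\infty\|-\sqrt V.$$
For FedAvg and any fixed square-summable schedule of noise levels, the worst-case asymptotic bias, relative to $R$, is at least $D(q,\tau)$.

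### 2.6 FedProx

Fraboni et al. argue that regularization makes free-riding more accurate. For the worst-case displacement, the effect of regularization is to cap the effective number of local steps at $1/\sqrt{\lambda\mu}$.

**Theorem 3.** For all $q\in(0,1)$, $\tau\ge1$ and $\beta\in(0,1/2]$,
$$c\min\{1,q\tau_*\}\le D_\beta(q,\tau)\le\min\Big\{1,\ 6(q\tau_*+\sqrt q),\ 16\,q\tau_*\sqrt{\log(e/q)}\Big\}.$$
If instead the clients solve their regularized problems exactly, the worst-case displacement over convex losses, smooth or not, for which the round has a fixed point is $\Theta(q\sqrt{\log(e/q)})$.

The bounds on $D_\beta$ match for $q\ge\tau_*^{-2}$. In particular, the displacement becomes of constant order exactly when $q$ reaches the order of $1/\tau+\sqrt{\lambda\mu}$.

## 3 Examples

The two limits can differ with a single fair client, two parameters and $\tau=\lambda=1$. Take
$$g(r,w)=\frac{r^2}{8}+\frac{(r-w)_+^2}{16},\qquad\theta^0=(9,8).\tag{5}$$
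This loss is convex and $\frac12$-smooth. For $q\le1/2$, both runs satisfy $r\le w$ after one round. From then on $w$ is constant and $r$ tends to zero. Hence
$$\theta^\infty=\Big(0,\ 8+\frac18\Big),\qquad\tilde\theta^\infty=\Big(0,\ 8+\frac{1-q}8\Big).$$

For a sense of scale, the MNIST experiment of Fraboni et al. with 20 local epochs has $\tau=120$. Their FedProx setting gives $\tau_*\approx32$, and their single free-rider has weight $q=1/6$. These values lie above both thresholds. This does not mean that their dataset is a hard instance. It shows that the regime $q\tau_*\ge1$ occurs with ordinary training parameters.

## 4 Conclusion and discussion

We determined, up to absolute constants, how far plain free-riders can move the limit of FedAvg on smooth convex losses. Exact recovery of the fair model holds for quadratic and for coordinate-separable losses. In general, approximate recovery is guaranteed only when the declared weight is small compared with $1/\tau$. The same bounds apply to an honest client that stays idle, and to a server learning rate of $1-q$.

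The results are worst-case statements for full local gradients. The instances behind the dependence on $\tau$ are strongly heterogeneous, and we do not determine the displacement for nearly identical clients. For FedProx with $q<\tau_*^{-2}$, our bounds leave a gap of order at most $\sqrt{\log(e/q)}$.

## References

Baillon, J.-B., Combettes, P. L., and Cominetti, R. (2014). Asymptotic behavior of compositions of under-relaxed nonexpansive operators. arXiv:1304.7078.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Brezis, H. and Browder, F. E. (1975). Nonlinear integral equations and systems of Hammerstein type. *Advances in Mathematics*, 18.

Charles, Z. and Rush, K. (2022). Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.

Fraboni, Y., Vidal, R., and Lorenzi, M. (2021). Free-rider attacks on model aggregation in federated learning. *AISTATS*. arXiv:2006.11901.

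Karimireddy, S. P., Guo, W., and Jordan, M. I. (2022). Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557.

Kopecká, E. and Paszkiewicz, A. (2017). Strange products of projections. *Israel Journal of Mathematics*, 219.

Li, T., Sahu, A. K., Zaheer, M., Sanjabi, M., Talwalkar, A., and Smith, V. (2020). Federated optimization in heterogeneous networks. *MLSys*.

Lin, J., Du, M., and Liu, J. (2019). Free-riders in federated learning: attacks and defenses. arXiv:1911.12560.

Malinovsky, G., Kovalev, D., Gasanov, E., Condat, L., and Richtárik, P. (2020). From local SGD to local fixed-point methods for federated learning. *ICML*. arXiv:2004.01442.

McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93.

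Nakamura, M. (2026). Dynamic free-rider detection in cross-silo federated learning via simulated attack patterns. arXiv:2604.04611.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Nochetto, R. H., Savaré, G., and Verdi, C. (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 53.

Pancharatnam, S. (1956). Generalized theory of interference, and its applications. *Proceedings of the Indian Academy of Sciences A*, 44.

Recasens, P. G. et al. (2024). FRIDA: free-rider detection using privacy attacks. arXiv:2410.05020.

Rulla, J. (1996). Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM Journal on Numerical Analysis*, 33.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.

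## A Complete Proofs for FedAvg

Sections A.1–A.4 are written for every $\beta\in[0,1/2]$, so that they also cover FedProx. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

We use two standard facts. First, a convex 1-smooth function $f$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\tag{6}$$
(Nesterov, 2004, Theorem 2.1.5). Second, for proper closed convex $h$, we have $p=\operatorname{prox}_h(x)$ if and only if $x-p\in\partial h(p)$. Proximal maps are nonexpansive, and they are exactly the maps $I-\nabla f$ with $f$ convex and 1-smooth, $f$ being the Moreau envelope of $h$ (Moreau, 1965).

### A.1 Proofs of Lemma 1 and Proposition 1

The function $f_j=\lambda\mathcal L_j/(1-\beta)$ is convex and 1-smooth. Dropping the client index, (1) reads
$$u_{k+1}=\beta x+(1-\beta)(u_k-g_k),\qquad g_k=\nabla f_j(u_k).$$
Put $w_k=(1-\beta)^{\tau_j-k}$ and $\mathsf S[Y_k]=\sum_jp_j\sum_{k<\tau_j}w_kY_k$. Unrolling the recursion gives $Ax=\mathsf S[g_k(x)]$.

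**Proof of (2).** Let $\Delta$ denote the value for the starting point $y$ minus the value for $x$. Put
$$b_k=\Delta u_0-\Delta u_k,\qquad X_k=\|\Delta u_0\|^2-\|\Delta u_k\|^2.$$
Then $b_0=0$, $b_{k+1}=(1-\beta)(b_k+\Delta g_k)$, and
$$\|\Delta u_{k+1}\|^2=\beta\|\Delta u_0\|^2+(1-\beta)\|\Delta u_k-\Delta g_k\|^2-\frac{\beta}{1-\beta}\|b_{k+1}\|^2.\tag{7}$$
Adding two copies of (6) gives $\|\Delta u_k-\Delta g_k\|^2\le\|\Delta u_k\|^2-\|\Delta g_k\|^2$. Therefore
$$X_{k+1}\ge(1-\beta)(X_k+\|\Delta g_k\|^2)+\beta\|b_{k+1}\|^2.$$
By Jensen's inequality, $\mathcal E(x,y)\ge\sum_jp_jX_{\tau_j}\ge\mathsf S[\|\Delta g_k\|^2]+\beta\,\mathsf S[\|b_k\|^2]$.

Moreover $b_k=\sum_{i<k}(1-\beta)^{k-i}\Delta g_i$, so $w_k\|b_k\|^2\le\tau\sum_{i<k}w_i\|\Delta g_i\|^2$. Combining these estimates,
$$\mathsf S[\|\Delta g_k\|^2]\le\mathcal E(x,y),\qquad\mathsf S[\|b_k\|^2]\le\tau_*^2\,\mathcal E(x,y).\tag{8}$$
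Finally, $Ay-Ax=\sum_jp_jb_{\tau_j}$. Unroll the inequality $\|b_{k+1}\|^2\le(1-\beta)\|b_k+\Delta g_k\|^2$ and apply Cauchy–Schwarz with (8). This gives
$$\|Ay-Ax\|^2\le\mathsf S\big[2\|b_k\|\|\Delta g_k\|+\|\Delta g_k\|^2\big]\le(2\tau_*+1)\mathcal E(x,y).$$
Since $\tau_*\ge1$, (2) follows.

**Proof of (3).** Let $u_k^*,g_k^*$ be the iterates and gradients started from $x^*$. Define
$$\phi_k(u)=f_j(u)-f_j(u_k^*)-\langle g_k^*,u-u_k^*\rangle\ge0,\qquad\Phi(x)=\mathsf S[\phi_k(u_k(x))].$$
For the pair $(x,x^*)$, inequality (6) gives $\|\Delta u_k-\Delta g_k\|^2\le\|\Delta u_k\|^2-2\phi_k(u_k(x))$. By (7), $X_{k+1}\ge(1-\beta)\big(X_k+2\phi_k(u_k(x))\big)$. Unrolling gives (3).

**Proof of (4).** We have $\mathsf S[g_k^*]=Ax^*=0$. By convexity of $\phi_k$,
$$\Phi(y)-\Phi(x)\ge\mathsf S\big[\langle g_k(x)-g_k^*,\,y-x-b_k\rangle\big]=\langle Ax,y-x\rangle-\mathsf S\big[\langle g_k(x)-g_k^*,b_k\rangle\big].$$
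Apply Cauchy–Schwarz to the last term, using (8) for the pairs $(x,x^*)$ and $(x,y)$. ∎

**Proof of Proposition 1.** For $0\le q<1$, convexity of the squared norm gives
$$\|F_qx-F_qy\|^2\le\|x-y\|^2-\alpha\,\mathcal E(x,y).\tag{9}$$
So the distance from the run to any fixed point $x^*$ is nonincreasing, and
$$\sum_t\mathcal E(\tilde\theta^t,x^*)\le\|\theta^0-x^*\|^2/\alpha.\tag{10}$$
By (2), $A\tilde\theta^t\to0$. The bounded run thus has a cluster point that is fixed by $F$. The distance to that point is nonincreasing, so the run converges. The case $q=0$ is the fair run.

For quadratic losses, $Ax=(I-P)(x-x^*)$ with $\|P\|\le1$, and hence $\ker(I-P)=\ker(I-P^\top)$. All increments of both runs are orthogonal to this kernel. The difference of the two limits lies in the kernel, so it is zero.

For separable losses we may assume $d=1$. Then $F$ and $F_q$ are nondecreasing. Both runs move monotonically in the same direction and cannot cross a fixed point. Both therefore converge to the first fixed point in that direction. ∎

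### A.2 Proof of Theorem 1

We prove the theorem with $\tau_*$ in place of $\tau$. Take $x^*=\theta^\infty$ in Lemma 1. The bound $\|\tilde\theta^\infty-\theta^\infty\|\le R$ follows from (9). Put
$$a_t=A\theta^t,\qquad r_t=\|a_t\|^2,\qquad P_t=\mathcal E(\theta^t,x^*),\qquad\delta_t=\tilde\theta^t-\theta^t.$$
Then $\sum_tP_t\le R^2$, $r_t\le3\tau_*P_t$, and
$$\delta_{t+1}=F_q\tilde\theta^t-F_q\theta^t+qa_t.\tag{11}$$

**The second bound.** It follows from the first when $q>1/2$, so let $q\le1/2$. Put $E_t=\mathcal E(\theta^t,\tilde\theta^t)$. Square (11) and use (9), (2) and (4):
$$\begin{aligned}
\|\delta_{t+1}\|^2-\|\delta_t\|^2&\le-\tfrac12E_t+2q\langle a_t,\delta_t\rangle+2q\|a_t\|\|A\tilde\theta^t-A\theta^t\|+q^2r_t\\
&\le-\tfrac12E_t+2q\Phi(\tilde\theta^t)+8q\tau_*\sqrt{P_tE_t}+3q^2\tau_*P_t\\
&\le2q\Phi(\tilde\theta^t)+35q^2\tau_*^2P_t.
\end{aligned}$$
Summing with (3) and (10) gives $\|\delta_t\|^2\le(2q+35q^2\tau_*^2)R^2$, which proves the second bound.

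**A weighted estimate.** We next adapt the classical weighted energy argument for gradient flows (Brezis, 1973) to show that
$$U:=\sum_{t\ge0}(t+1)r_t\le39\,\tau_*^2R^2.\tag{12}$$
Note that $\mathcal E(\theta^t,\theta^{t-1})=r_{t-1}-r_t\ge0$. Write $r_t=\langle a_t,a_{t-1}\rangle+\langle a_t,a_t-a_{t-1}\rangle$. Apply (4) to the first term, with $x=\theta^t$ and $y=\theta^{t-1}$, and apply (2) to the second:
$$r_t\le\Phi(\theta^{t-1})-\Phi(\theta^t)+4\tau_*\sqrt{P_t(r_{t-1}-r_t)}.$$
Multiply by $t$ and sum over $1\le t\le n$. Let $U_n=\sum_{t\le n}(t+1)r_t$. Summation by parts and (3) give
$$\sum_{t=1}^nt\big[\Phi(\theta^{t-1})-\Phi(\theta^t)\big]\le\tfrac12R^2,\qquad\sum_{t=1}^nt^2(r_{t-1}-r_t)\le2U_n.$$
Since also $\sum_tr_t\le3\tau_*R^2$, Cauchy–Schwarz yields
$$U_n\le\tfrac72\tau_*R^2+4\tau_*R\sqrt{2U_n}\le\tfrac72\tau_*R^2+16\tau_*^2R^2+\tfrac12U_n.$$
This proves (12).

**Comparison at equal training time.** The next lemma is in the style of error estimates for time discretizations of monotone flows (Rulla, 1996; Nochetto et al., 2000).

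**Lemma 3.** Let $(x_t)$ and $(z_s)$ be the orbits of $F$ and $F_q$ from the same point. Their limits satisfy
$$\|x_\infty-z_\infty\|^2\le\tfrac14\|Ax_0\|^2+\tfrac q2\sum_t\|Ax_t\|^2.$$

*Proof.* For real $\sigma\ge0$, write $\sigma=t+u=\alpha s+v$, with $t,s$ integers, $u\in[0,1)$ and $v\in[0,\alpha)$. Put $a=Ax_t$ and $b=Az_s$. The curves $X=x_t-ua$ and $Z=z_s-vb$ are continuous and piecewise linear in $\sigma$. Nonexpansiveness of $F$ gives $2\langle x_t-z_s,a-b\rangle\ge\|a-b\|^2$. Hence
$$\frac{d}{d\sigma}\|X-Z\|^2\le(u+v-1)\|a-b\|^2+(u-v)\big(\|a\|^2-\|b\|^2\big).$$

On the interval where $(t,s)$ is constant, the mean of $u+v$ is
$$\max\{t,\alpha s\}+\min\{t+1,\alpha s+\alpha\}-t-\alpha s\le1.$$
So the first term has a nonpositive integral over $[0,n]$ for every integer $n$.

For the second term, write $u-v=q/2+W'$, where $W=\frac12[v(\alpha-v)-u(1-u)]$. The function $W$ is continuous, $W(0)=0$ and $|W|\le1/8$. Both $\|a\|^2$ and $\|b\|^2$ are nonincreasing, because $F$ and $F_q$ are nonexpansive. By the second mean value theorem, each has an integral against $W'$ of absolute value at most $\|Ax_0\|^2/8$. The remaining part is at most $\frac q2\int\|a\|^2$. Let $n\to\infty$. ∎

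**The third bound.** Let $T=\lceil1/q\rceil$. By (11) and Cauchy–Schwarz,
$$\|\delta_T\|\le q\sum_{t<T}\|a_t\|\le q\sqrt{U(1+\log T)}\le q\sqrt{2U\log(e/q)}.$$
Let $z_\infty$ be the limit of the orbit of $F_q$ started at $\theta^T$. By nonexpansiveness, $\|z_\infty-\tilde\theta^\infty\|\le\|\delta_T\|$.

Since $r_t$ is nonincreasing, $r_T\le2q^2U$. Also $\sum_{t\ge T}r_t\le qU$. Lemma 3 therefore gives $\|z_\infty-\theta^\infty\|\le q\sqrt U$. The bound follows from (12), as $(1+\sqrt2)\sqrt{39}<16$. ∎

### A.3 Proof of Lemma 2

The map $G$ is nonexpansive. Choose a closed ball $\mathcal B$ that contains $x_0$ and is centered at a fixed point of $G$. Both $G$ and $\alpha G+qI$ map $\mathcal B$ into itself.

For $x\in\mathcal B$, let $p_k(x)=\operatorname{prox}_{h_k}(u_{k-1})$ and $g_k(x)=u_{k-1}-p_k(x)\in\partial h_k(p_k(x))$. These vectors are bounded on $\mathcal B$. So are the values $h_k(p_k(x))$, by the two subgradient inequalities between $p_k(x)$ and $p_k(x_0)$.

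For the clock, let $\psi(z)=(z-Z)^2/2$ with $Z>0$. Set
$$z_0=0,\qquad v_k=(z_{k-1}+Z)/2,\qquad z_k=(1-\beta)v_k.$$
The ratios $v_k/Z$ are strictly increasing and do not depend on $Z$. Also $\psi'(v_k)=z_{k-1}-v_k$.

Let $H(u,z)$ be the supremum of $\|(u,z)\|-C$ and of the affine functions
$$\Lambda_{x,k}(u,z)=h_k(p_k(x))+\langle g_k(x),u-p_k(x)\rangle+\psi(v_k)+\psi'(v_k)(z-v_k),$$
over $x\in\mathcal B$ and $1\le k\le\tau$. The function $H$ is finite, convex and coercive.

We claim that $\Lambda_{x,k}$ attains the supremum at $(p_k(x),v_k)$. It dominates every $\Lambda_{x',k}$ there, by convexity of $h_k$. For $k'\ne k$, its clock part exceeds that of $\Lambda_{x',k'}$ by $(v_k-v_{k'})^2/2$, while the other parts are bounded independently of $Z$. So the claim holds once $Z$, and then $C$, is large enough. It follows that
$$\operatorname{prox}_H(u_{k-1},z_{k-1})=(p_k(x),v_k).$$

Let the two losses be $1-\beta$ times the Moreau envelopes of $H(u,z)$ and $H(u,-z)$. Take $\lambda=1$, $\mu=\beta$ and $L=1-\beta$. Starting from $(x,0)$, the local iterates (1) of the two clients are $(u_k,z_k)$ and $(u_k,-z_k)$. Hence $F(x,0)=(Gx,0)$ for all $x\in\mathcal B$. ∎

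### A.4 Proof of Theorem 2: the bound in dimension four

We prove that
$$D_\beta(q,\tau)\gtrsim\min\{1,q\tau_*\},\tag{13}$$
where $D_0=D$.

**Case $\tau_*<192$ or $q>1/4$.** Take $g$ from (5). Since $g/(1-\beta)$ is 1-smooth, Lemma 2 realizes $G=I-\nabla g$ with one stage. The fair limit is $(0,8+\frac18)$, so $R<10$.

In the attacked run, $w\ge8$. While the gap $r-w$ is positive, it decreases by at least $2\alpha$ per round. Once nonpositive, it stays so. Therefore
$$\tilde w_\infty-8\le\frac\alpha8\sum_{t\ge0}(1-2\alpha t)_+.$$
The right side equals $\alpha/8$ if $\alpha\ge1/2$. Otherwise it is at most $(\alpha+\frac14)/8\le3/32$. The two limits are thus at least $q/32$ apart, which gives (13).

**Case $\tau_*\ge192$ and $q\le1/4$.** Put
$$n=\lfloor\tau_*/8\rfloor\ge24,\qquad m=7n,\qquad b=1/n,\qquad\rho=1-b.$$
We use $m+1\le\tau$ stages in the coordinates $(r,r',w)$.

Stage $k\le m$ projects $(r,r')$ onto the line at angle $\pi k/m$ and keeps $w$. Turning a vector by many nearby projections is a classical device; see Kopecká and Paszkiewicz (2017). For $\beta=0$, these stages multiply $(r,0)$ by $-\cos^m(\pi/m)$, and $\cos^m(\pi/m)\ge1-5/m$. A positive $\beta$ changes the result by at most $2\beta m|r|\le2|r|/m$.

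The first $m$ stages therefore send $(r,0,w)$ to $(-\rho_0r,0,w)$, with $\rho_0\ge1-7/m=\rho$. Multiply the planar part of stage $m$ by a factor in $[0,1]$, chosen by continuity so that $\rho_0=\rho$. This stage is still a proximal map, because its matrix is symmetric with spectrum in $[0,1]$.

The last stage is a gradient step on $\frac b2[(r-w)_+^2+(-r-w)_+^2]$. For $w\ge0$ and $s=|r|$, the full map is $G(r,0,w)=(-\operatorname{sgn}(r)G_1,0,G_2)$, where
$$G_1(s,w)=(1-\beta)\big[\rho s-b(\rho s-w)_+\big]-\beta s,\qquad G_2(s,w)=w+(1-\beta)b(\rho s-w)_+.$$
The origin is fixed, so Lemma 2 applies. Since $\beta\le b/2$, the slope of $G_1$ in $s$ lies in $[1-3b,\rho]$. The slope of $G_2$ in $w$ is at least $1-b$. Both functions are nondecreasing in both variables, and $G_1(0,w)=0$.

Start from $(2,0,1)$. Because $\alpha G_1(s,w)\ge qs$, the attacked run satisfies
$$\tilde s_{t+1}\le\alpha G_1(\tilde s_t,\tilde w_t),\qquad\tilde w_t\le\tilde w_{t+1}\le G_2(\tilde s_t,\tilde w_t).$$
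By induction, $\tilde s_t\le s_t$ and $1\le\tilde w_t\le w_t\le1+bt$. Since $s_n\le2\rho^n<1$, both $w_t$ and $\tilde w_t$ are constant from round $n$ on. In particular $R<3$.

We have $s_t\ge2(1-3b)^t$ and
$$s_{t+1}-\tilde s_{t+1}\ge qs_{t+1}+\alpha(1-3b)(s_t-\tilde s_t).$$
Induction gives $s_t-\tilde s_t\ge2(1-3b)^t(1-\alpha^t)$. For $t\le n/24$, it follows that $\rho(s_t-\tilde s_t)\ge1-\alpha^t$ and $\rho s_t-w_t\ge1/2$.

For every $t$, changing one argument of $G_2$ at a time gives
$$w_{t+1}-\tilde w_{t+1}\ge(1-b)(w_t-\tilde w_t)+\tfrac b2\min\big\{\rho(s_t-\tilde s_t),\,(\rho s_t-w_t)_+\big\}.$$
Consequently,
$$w_n-\tilde w_n\ge(1-b)^n\,\frac b4\sum_{t\le n/24}(1-\alpha^t)\gtrsim\min\{1,qn\}.$$
This proves (13). With the clock, the dimension is four. ∎

### A.5 Proof of Theorem 2: accumulation over time scales

Now $\beta=0$. Assume $\tau\ge9$; smaller values are treated in Step 5. Put
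$$n=\lfloor(\tau-1)/8\rfloor,\qquad m=8n,\qquad\kappa=1/n.$$
We use $m+1\le\tau$ stages, numbered $0,\dots,m$. Let $B\ge1$ be an integer and let $\varepsilon=qnB$. We assume
$$\varepsilon n\le c_0,\qquad8^B\varepsilon\le c_0,\tag{14}$$
where $c_0\le1$ is an absolute constant fixed in Step 3. In this section, $j$ indexes time scales and $i=\sqrt{-1}$.

**Step 1: the fair run.** For $1\le j\le B$, *block* $j$ consists of the frequencies
$$\Omega_j=\{2^{-j}(1+l/Q):1\le l\le Q\},$$
where $Q$ is a large integer chosen below. The parameter space has one copy of $\mathbb C^2$ for each frequency $\omega$, and one further real coordinate $w$. We regard it as a real Euclidean space.

Each copy of $\mathbb C^2$ is rotated by a closed cycle of projections, using the geometric phase of Pancharatnam (1956). For each $\omega$, choose $\gamma\in[0,1/2]$ such that $\zeta=1-\gamma+\gamma e^{2\pi i/m}$ has argument $\omega/m$. This is possible because $\omega\le1<\pi$. As $\zeta$ lies on the chord from $1$ to $e^{2\pi i/m}$,
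$$|\zeta|=\frac{\cos(\pi/m)}{\cos((\pi-\omega)/m)}\ge e^{-(\omega/m)\tan(\pi/m)}\ge e^{-\kappa\omega/(2m)}.$$
Let $y_k=(\sqrt{1-\gamma},\sqrt\gamma\,e^{-2\pi ik/m})$. Then $y_m=y_0$, and the projection onto $\mathbb Cy_k$ sends $y_{k-1}$ to $\zeta y_k$.

Define preliminary functions $h_k$, independent of $w$, as sums over $\omega$ of the following terms.

- For $k=0$, the term is $\frac12(e^{\kappa\omega}-1)\|x(\omega)\|^2$.
- For $k\ge1$, it is $\frac\nu2\|x(\omega)\|^2$ on $\mathbb Cy_k$ and $+\infty$ elsewhere, where $\nu=|\zeta|e^{\kappa\omega/m}-1\ge\kappa^2\omega/16$.

Start from $x_0(\omega)=Q^{-1/2}y_0$ and $w=0$. The output of stage $k$ in round $t$ is
$$p_{t,k}(\omega)=z_{t,k}(\omega)y_k,\qquad z_{t,k}(\omega)=Q^{-1/2}e^{i\omega(t+k/m)-\kappa\omega(2t+1+k/m)}.$$
Let $g_{t,k}\in\partial h_k(p_{t,k})$ be the input of that stage minus its output. The global models are $x_t(\omega)=Q^{-1/2}e^{(i-2\kappa)\omega t}y_0$. They tend to $0$, and $\|x_0\|=\sqrt B$.

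Put $T_0=0$, $T_j=T_{j-1}+2^jn$ and $T=T_B$, so that $2^jn\le T_j<2^{j+1}n$ for $j\ge1$. The steps $a_t=x_t-x_{t+1}$ satisfy $\|a_t\|\lesssim\sum_j2^{-j}\exp(-2^{1-j}\kappa t)$. Hence
$$\|a_t\|\lesssim1,\qquad\sum_{t\ge0}\|a_t\|\lesssim nB,\qquad\sum_{t\ge T}\|a_t\|\lesssim n.\tag{15}$$

We need the run to stay away from its own past. Fix a stage and omit its index. For rounds $s\ne t$, let $\Delta_j$ be the norm of $p_s-p_t$ on block $j$. We claim that, if $\min\{s,t\}<2^{j+1}n$, then
$$\Delta_j\gtrsim\min\{1,2^{-j}|s-t|\}\ge2^{-j},\tag{16}$$
$$\sum_{\omega\in\Omega_j}\big|\operatorname{Re}[(z_s-z_t)\overline{z_t}]\big|\lesssim\Delta_j^2+\kappa\Delta_j.\tag{17}$$

In any round before $2^{j+1}n$, we have $|z(\omega)|\ge e^{-8}Q^{-1/2}$ on block $j$. With $l=|s-t|$, this gives
$$\Delta_j^2\gtrsim\frac1Q\sum_{\omega\in\Omega_j}\big|1-e^{(i-2\kappa)\omega l}\big|^2.$$
If $l\ge2^jn$, each term is at least $(1-e^{-2})^2$. Otherwise, bound each term below by $\sin^2(\omega l)$. As $Q\to\infty$, the average of these lower bounds tends to
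$$\int_1^2\sin^2(2^{-j}lv)\,dv\gtrsim\min\{1,(2^{-j}l)^2\}.$$
Only finitely many pairs $(j,l)$ are concerned, so one large $Q$ gives (16) for all of them.

For (17), use the identity
$$2\operatorname{Re}[(z_s-z_t)\overline{z_t}]=|z_s|^2-|z_t|^2-|z_s-z_t|^2.$$
The sum of $\big||z_s|^2-|z_t|^2\big|$ over the block is at most $\min\{1,8\kappa2^{-j}l\}$. By (16), this is $O(\kappa\Delta_j)$ if $l\le2^j$, and $O(\Delta_j^2)$ otherwise.

**Step 2: the intended lag.** Let $v^j_{t,k}$ be the unit vector supported on block $j$ with components
$$v^j_{t,k}(\omega)=\big(-iQ^{-1/2}e^{i\omega(t+k/m)},\,0\big).$$
It points backward along the rotation. Let $v^{B+1}_{t,k}=v^{B+1}$ be the unit vector of the coordinate $w$.

For $T_{j-1}\le t<T_j$, define
$$v_{t,k}=\cos\vartheta_t\,v^j_{t,k}+\sin\vartheta_t\,v^{j+1}_{t,k},\qquad\vartheta_t=\frac\pi2\cdot\frac{t-T_{j-1}}{2^jn}.$$
In these rounds we call block $j$ *active*, and also block $j+1$ if $j<B$. Estimates (16) and (17) apply to every block that is active in round $s$ or in round $t$. For $t\ge T$, put $v_{t,k}=v^{B+1}$.

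Set $\delta_0=0$ and $d_{t,-1}=\delta_t$. For $0\le k\le m$, let $d_{t,k}$ be the orthogonal projection of $d_{t,k-1}$ onto $\mathbb Rv_{t,k}$. Put
$$\eta_{t,k}=d_{t,k-1}-d_{t,k},\qquad\delta_{t+1}=d_{t,m}+qa_t\mathbf 1_{t<T}.$$
Then $\eta_{t,k}\perp d_{t,k}$. By (15), all these vectors have norm $O(\varepsilon)$.

**Step 3: convex functions that produce this lag.** We use convex interpolation by a supremum of affine functions (see Taylor et al., 2017). Fix a stage $k$ and omit its index. Let $\tilde h$ be the supremum over $t\ge0$ of
$$\Lambda_t(x)=h(p_t)+\langle g_t,x-p_t\rangle\quad\text{and}\quad\Lambda'_t(x)=\Lambda_t(x)+\langle\eta_t,x-p_t\rangle.$$
The coefficients are bounded, so $\tilde h$ is finite and convex.

Since $\eta_s\perp d_s$, the functions $\Lambda_s$ and $\Lambda'_s$ agree at $p_s$ and at $p_s+d_s$. They attain the supremum at both points provided that, for all $t\ne s$,
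$$|\langle g_s-g_t,d_s\rangle|+|\langle\eta_t,p_s-p_t\rangle|+|\langle\eta_t,d_s\rangle|\le S,\tag{18}$$
where $S=h(p_s)-\Lambda_t(p_s)\ge0$. We now verify (18). Recall that $p_t$ and $g_t$ have no $w$ component.

*Stage $k=0$.* If $s,t>T$, the left side of (18) is zero. Otherwise, (16) for block $B$ gives $\Delta:=\|p_s-p_t\|\gtrsim2^{-B}$. From the form of $h_0$,
$$S\gtrsim\kappa2^{-B}\Delta^2,\qquad\|g_s-g_t\|\le2\kappa\Delta.$$
For $t\ge1$ we have $v^j_{t-1,m}=v^j_{t,0}$, so $\|v_{t-1,m}-v_{t,0}\|\le\kappa$. Hence $\|\eta_t\|\lesssim\varepsilon\kappa+q\lesssim\varepsilon\kappa$, and $\eta_0=0$. The left side of (18) is therefore
$$\lesssim\varepsilon\kappa\Delta+\varepsilon^2\kappa\lesssim(4^B\varepsilon+8^B\varepsilon^2)S\lesssim c_0S.$$

*Stages $k\ge1$.* Here $S=\sum_\omega\frac\nu2|z_s-z_t|^2\gtrsim\kappa^2\sum_j2^{-j}\Delta_j^2$. For a block active in round $s$ or $t$, (16) and (14) give
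$$Y_j:=\varepsilon\kappa\big(2^{-j}\Delta_j^2+\kappa\Delta_j\big)\lesssim(\varepsilon n+4^j\varepsilon)S\lesssim c_0S.$$

The first term of (18) vanishes for $s\ge T$. For $s<T$, only the blocks active in round $s$ contribute, and there are at most two. On such a block, $d_s(\omega)=(-i\xi z_s,0)$, with $\xi=\xi(\omega)$ real and $|\xi|\lesssim\varepsilon$. The first complex coordinate of $(g_s-g_t)(\omega)$ is
$$\sqrt{1-\gamma}\,\big(e^{-(i-\kappa)\omega/m}-1\big)(z_s-z_t)=\sqrt{1-\gamma}\,\Big(-\frac{i\omega}m+O(\kappa^2)\Big)(z_s-z_t).$$
Its leading part contributes $\sqrt{1-\gamma}\,(\omega/m)\,\xi\operatorname{Re}[(z_s-z_t)\overline{z_s}]$ to the inner product. By (17), with $s$ and $t$ exchanged, the whole block contributes
$$\lesssim\varepsilon\kappa2^{-j}(\Delta_j^2+\kappa\Delta_j)+\varepsilon\kappa^2\Delta_j\lesssim Y_j.$$

The other two terms vanish for $t\ge T$. For $t<T$, write $d_{t,k-1}=\ell v_{t,k-1}$ with $|\ell|\lesssim\varepsilon$. The vector $v_{t,k-1}$ is obtained from $v_{t,k}$ by multiplying each $\omega$-component by $e^{-i\omega/m}$. So their inner product is $1-O(\kappa^2)$, and $\|\eta_t\|\lesssim\varepsilon\kappa$. On the blocks active in round $t$,
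$$\eta_t(\omega)=\Big(\frac\omega m\,\xi'z_t+O(\varepsilon\kappa^2|z_t|),\ 0\Big),$$
with $\xi'$ real and $|\xi'|\lesssim\varepsilon$. On the other blocks $\eta_t$ is zero. By (17), each active block contributes $O(Y_j)$ to the second term of (18).

Finally, (16) gives $S\gtrsim\kappa^28^{-B}$ when $t<T$. The third term is then
$$\lesssim\varepsilon^2\kappa\lesssim(\varepsilon n)(8^B\varepsilon)S\le c_0S.$$

In every case, the left side of (18) is at most an absolute constant times $c_0S$. We fix $c_0$ small enough for (18) to hold. Then
$$g_{t,k}\in\partial\tilde h_k(p_{t,k}),\qquad g_{t,k}+\eta_{t,k}\in\partial\tilde h_k(p_{t,k}+d_{t,k}).$$
Thus $\operatorname{prox}_{\tilde h_k}$ sends the fair input $p_{t,k}+g_{t,k}$ to $p_{t,k}$. It sends the same input shifted by $d_{t,k-1}$ to $p_{t,k}+d_{t,k}$. The composition $G$ of these $m+1$ maps therefore satisfies
$$G(x_t)=x_{t+1},\qquad G(x_t+\delta_t)=x_{t+1}+d_{t,m}.\tag{19}$$
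By continuity $G(0)=0$. Lemma 2 turns $G$ into an admissible FedAvg instance with $\theta^\infty=0$ and $R=\sqrt B$. We omit the clock coordinate from now on.

**Step 4: size of the final lag.** By (19),
$$(\alpha G+qI)(x_t+\delta_t)-(x_{t+1}+\delta_{t+1})=q(\delta_t-d_{t,m})+qa_t\mathbf 1_{t\ge T}.$$
For $t>T$ we have $\delta_t=d_{t,m}=d_{T,0}$. By (14) and (15), the norms of these errors sum to $O(q\varepsilon2^Bn+qn)=O(qn)$. Since $\alpha G+qI$ is nonexpansive, the attacked run stays within this distance of $x_t+\delta_t$. Hence
$$\|\tilde\theta^\infty-d_{T,0}\|\lesssim qn.\tag{20}$$

Write $d_{t,0}=\ell_tv_{t,0}$. Then $\ell_0=0$ and, for $t<T$,
$$\ell_{t+1}=\chi_t\ell_t+q\langle a_t,v_{t+1,0}\rangle.$$
Here $\chi_t$ is the product of the cosines of the angles between consecutive vectors of the list $v_{t,0},\dots,v_{t,m},v_{t+1,0}$.

The rounds $T_{j-1}\le t<T_j$ contain at most $9\cdot2^jn^2$ such angles, and each is at most $\frac\pi42^{1-j}\kappa\le\frac\pi4$. Their squares sum to $O(2^{-j})$. Therefore $\prod_{t<T}\chi_t\gtrsim1$.

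Direct computation gives $\langle a_t,v^{B+1}\rangle=0$ and, for $j\le B$,
$$\langle a_t,v^j_{t+1,0}\rangle=\frac1Q\sum_{\omega\in\Omega_j}\sqrt{1-\gamma}\;e^{-2\kappa\omega t}\sin\omega.\tag{21}$$
This is always nonnegative, and it is $\gtrsim2^{-j}$ for $t<T_j$. In the first $2^{j-1}n$ rounds of $[T_{j-1},T_j)$, we have $\cos\vartheta_{t+1}\ge1/\sqrt2$. Each scale therefore contributes $\gtrsim qn$ to $\ell_T$, and $\ell_T\gtrsim qnB$.

Together with (20), this gives an absolute constant $B_0\ge1$ such that
$$D(q,\tau)\gtrsim q\tau\sqrt B\qquad\text{whenever }B\ge B_0\text{ and (14) holds.}\tag{22}$$

**Step 5: the case $\tau\le8$.** No rotation is needed. Take $n=\kappa=1$ and $m=0$, so that only stage 0 is present. Block $j$ is a single real coordinate, with $\omega=2^{1-j}$ and initial value 1. Let $v^j_{t,0}$ be its coordinate vector.

The fair run is $x_t(\omega)=e^{-\omega t}$, so (15) holds. If $\min\{s,t\}<2^{j+1}$, then $\Delta_j\gtrsim1-e^{-\omega}\gtrsim2^{-j}$. This is the only part of (16) and (17) used at stage 0. The right side of (21) becomes $(1-e^{-\omega})e^{-\omega t}$, which is nonnegative and $\gtrsim2^{-j}$ for $t<T_j$. Step 2, the stage-0 part of Step 3, and Step 4 therefore apply as written. They give (22).

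**Step 6: choice of $B$.** Let $B$ be the largest positive integer with
$$qn^2B\le c_0\quad\text{and}\quad128^Bq\le c_0,$$
and let $B=0$ if there is none. For $B\ge1$, condition (14) holds, because $\varepsilon n=qn^2B$ and
$$(8^B\varepsilon)^2=(qn^2B)(qB\,64^B)\le c_0^2.$$
Since $B+1$ violates one of the two inequalities, $B+1\gtrsim\min\{1/(q\tau^2),\log(e/q)\}$. Equivalently,
$$\Gamma:=\min\big\{\sqrt q,\ q\tau\sqrt{\log(e/q)}\big\}\lesssim q\tau\sqrt{B+1}.$$

If $B\ge B_0$, then (22) gives $D(q,\tau)\gtrsim\Gamma$. If $B<B_0$, then $\Gamma\lesssim\min\{1,q\tau\}$, and (13) gives the same conclusion. Using (13) once more,
$$D(q,\tau)\gtrsim\min\{1,q\tau\}+\Gamma\ge\min\big\{1,\ q\tau+\sqrt q,\ q\tau\sqrt{\log(e/q)}\big\}.\qquad∎$$

### A.6 Proof of Corollary 1

Take the one-stage example of Section A.4 with $\beta=0$. It has $R<10$ and $\tilde\theta^\infty\ne\theta^\infty$. For a vector $v$, let the first two stages be $h_1=\langle v,\cdot\rangle$ and $h_2=-\langle v,\cdot\rangle$. Follow them by the original stage and by $\tau-3$ identity stages. The first two proximal maps are opposite translations, so $G$ and both limits are unchanged.

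In the proof of Lemma 2, the first local step of each client now sends $x$ to $x-v$. Both losses therefore have $x$-gradient $v$ on $\mathcal B\times\{0\}$. The excess loss equals $\langle(v,0),\tilde\theta^\infty-\theta^\infty\rangle$, and $v$ is arbitrary. ∎

### A.7 Proof of Corollary 2

The noise is conditionally centered and $F_q$ is nonexpansive, so
$$\mathbb E\|\hat\theta^{t+1}-\tilde\theta^{t+1}\|^2\le\mathbb E\|\hat\theta^t-\tilde\theta^t\|^2+\mathbb E\|\xi_t\|^2.$$
Hence $\mathbb E\|\hat\theta^t-\tilde\theta^t\|^2\le V$ for all $t$. Both inequalities follow from the triangle inequality and Jensen's inequality.

For the last statement, replace $\mathcal L_j$ by $s^2\mathcal L_j(\cdot/s)$ and $\theta^0$ by $s\theta^0$. This multiplies $R$ and $\|\tilde\theta^\infty-\theta^\infty\|$ by $s$, and leaves $d$, $L$ and $V$ unchanged. Let $s\to\infty$. ∎

## B Complete Proofs for FedProx

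**Finitely many local steps.** Sections A.1–A.4 hold for every $\beta\in[0,1/2]$. The upper bound of Theorem 3 is proved in Section A.2, and the lower bound is (13).

**Exact local solutions.** A round is now $F=\sum_jp_j\operatorname{prox}_{\mathcal L_j/\mu}$. This is FedAvg with $\tau=\lambda=1$ on the Moreau envelopes of the functions $\mathcal L_j/\mu$. Theorem 1 bounds the displacement by $16q\sqrt{\log(e/q)}$.

Conversely, for $\tau=1$ the clients in Theorem 2 apply the proximal maps of the finite convex functions $H(u,\pm z)$ of Section A.3. These are exact FedProx updates for the losses $\mu H(u,\pm z)$. Since $q\sqrt{\log(e/q)}\le\sqrt q\le1$, Theorem 2 gives a displacement of at least $c\,q\sqrt{\log(e/q)}$. ∎
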